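# A KÖNIG-TYPE GENERALIZATION OF SION'S MINIMAX THEOREM

Claude

*Autonomous unpublished manuscript*

König [11] showed that midpoints can replace arbitrary convex combinations in Ky Fan's minimax theorem [8]. Stachó [18] reduced König's theorem to Ky Fan's and asked for König-type generalizations of Sion's theorem [17]. In a vector space nothing is gained by passing to midpoints, because closed midpoint convex sets are convex. The situation changes if the midpoint is an arbitrary continuous operation on a compact space. Connected sets stable under such an operation may have a disconnected intersection.

The topological minimax theorems of Terkelsen [20], König [12], Kindler [10] and Simons [16] rest on the connectedness, in a topological or an abstract sense, of *all finite intersections* of level sets. Connectedness of the individual level sets suffices when the second variable ranges over an interval (see Ricceri [14]), but not when it ranges over a disc. Theorems in the line of Debreu [5] need continuous functions and contractible or acyclic sets.

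The aim of this note is to determine which operations can take over the role of convexity.

In Section 3 we prove Sion's theorem, with its separate semicontinuity assumptions, when the first variable ranges over an arbitrary compact Hausdorff space and the second over a convex set. The upper level sets need only be connected and stable under a continuous symmetric midpoint operation. In fact, continuous idempotent operations subject to a system of identities will always do *if and only if the identities cannot be satisfied by coordinate projections*. Thus dictatorship is the only obstruction.

In Section 4 we remove the linear structure from all variables, for continuous functions on finite dimensional compact metrizable spaces. Here a second boundary appears. A finite system of linear identities yields Nash's theorem and Ky Fan's two-function form [9] of Sion's theorem *if and only if it cannot be satisfied by affine combinations with integer coefficients*.

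The idea of letting an operation act on the algebraic invariants of a space is due to Hopf. It was applied to means by Eckmann [6], Sigmon [15] and Weinberger [21], to general identities by Taylor [19], and to Arrow's dictator theorem by Baryshnikov [2]. For symmetric midpoints, Proposition 4.2 below goes back to [6] and [15], and the jointly continuous case of 3.2 can be obtained from such acyclicity results. The level sets in our main theorem 3.1 need not be acyclic, and its proof is elementary. Unlike König, we require the operations to be continuous.

## 1. Averaging operations

Throughout Sections 1–3, $X$ denotes a non-empty compact Hausdorff space. The empty set counts as connected.

**1.1. DEFINITION.** An *averaging operation* on $X$ is a continuous map $t:X^n\to X$ with $t(x,\dots,x)=x$. Let $\Omega$ be a family of averaging operations, of arbitrary arities.

A set $S\subset X$ is *stable* if $t(S^n)\subset S$ for every $t\in\Omega$. A function $u:X\to\mathbf R$ is *$\Omega$-quasiconcave* if every set $\{u\ge c\}$ is stable and connected. It is *$\Omega$-quasiconvex* if $-u$ is $\Omega$-quasiconcave.

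We call $\Omega$ *dictatorial* if there are a closed stable set $D$ and a continuous surjection $\varphi:D\to\{0,1\}$ such that each $t\in\Omega$ has an index $i$ with
$$\varphi(t(x_1,\dots,x_n))=\varphi(x_i)\qquad(x_1,\dots,x_n\in D).$$

**1.2. REMARK.** A system of identities is called *trivial* if it can be satisfied by coordinate projections on a two-element set, and hence on every set. The map $\varphi$ above is a homomorphism onto a two-element set whose operations are projections, and identities pass to homomorphic images. So $\Omega$ is non-dictatorial as soon as it satisfies a non-trivial system. Three examples of non-trivial systems are

- symmetry: $m(x,y)=m(y,x)$;
- the majority laws: $t(x,x,y)=t(x,y,x)=t(y,x,x)=x$;
- Mal'cev's laws: $t(x,y,y)=t(y,y,x)=x$.

**1.3. EXAMPLE.** Let $X=[0,1]^2$, and let $\Omega$ consist of the coordinatewise minimum of two points. For $y\in[-1,1]$ put
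$$f(x,y)=-\max\bigl\{|x_2-x_1^{\,j}|,\ (1-|y|)\max(x_1,x_2)\bigr\},$$
where $j=1$ for $y\le0$ and $j=2$ for $y\ge0$. This function is continuous and $\inf_y\sup_xf=0$. It is quasiconvex in $y$, being non-increasing on $[-1,0]$ and non-decreasing on $[0,1]$.

The non-empty upper level sets of $f(\cdot,y)$ have the form $\{|x_2-x_1^{\,j}|\le\varepsilon\}\cap[0,s]^2$. They are stable and connected. Yet for $0\le\varepsilon<1/8$ the intersection of the level sets belonging to $y=-1$ and $y=1$ contains $(0,0)$ and $(1,1)$ and has no point with $x_1=1/2$. So disconnected intersections occur at all levels just below the value.

## 2. Level sets along a segment

Given an $n$-ary $t\in\Omega$, an index $i$ and $z\in X^{n-1}$, we write $t_z(x)$ for the value of $t$ with $x$ in the $i$-th place and the entries of $z$ in the other places.

**2.1. LEMMA.** *Let $L$, $R$ and $C:=L\cup R$ be closed stable sets, and assume that $D:=L\cap R$ lies in a connected subset $K$ of $C$. Let $\varphi:D\to\mathbf Z$ be continuous and let $d,d'\in D^{n-1}$. Then there are continuous functions $\alpha:L\to\mathbf Z$ and $\beta:R\to\mathbf Z$ such that*
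$$\varphi\circ t_d-\varphi\circ t_{d'}=\alpha+\beta\quad\text{on }D.$$

PROOF. Extend $\varphi$ to a continuous function $h:C\to\mathbf R$. Define $w:C\to\mathbf R/\mathbf Z$ by $w:=h \bmod 1$ on $L$ and $w:=0$ on $R$. The two definitions agree on $D$, so $w$ is continuous.

Since $C$ is compact and stable, the maps $w\circ t_z:C\to\mathbf R/\mathbf Z$ depend continuously on $z\in K^{n-1}$ in the uniform metric. Two maps at distance less than $1/2$ differ by the reduction mod 1 of a continuous real function. As $K^{n-1}$ is connected, there is a continuous $k:C\to\mathbf R$ with
$$w\circ t_d-w\circ t_{d'}=k \bmod 1.$$
The entries of $d$ and $d'$ belong to both $L$ and $R$. Hence $t_d$ and $t_{d'}$ map $L$ into $L$ and $R$ into $R$. Therefore the functions
$$\alpha:=(h\circ t_d-h\circ t_{d'}-k)|_L,\qquad\beta:=k|_R$$
are integer valued, and they have the required sum.

For a function $f:X\times Y\to\mathbf R$ we write $A_c(y):=\{x\in X:f(x,y)\ge c\}$.

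**2.2. PROPOSITION.** *Let $\Omega$ be non-dictatorial and let $v\in\mathbf R$. Assume that $f:X\times[0,1]\to\mathbf R$ has the following properties:*

(a) *$A_c(y)$ is non-empty, closed, connected and stable for all $y$ and all $c<v$;*

(b) *$f(x,\cdot)$ is lower semicontinuous and quasiconvex for all $x$.*

*Then $\bigcap_yA_c(y)$ is non-empty and connected for every $c<v$.*

PROOF. Fix $c<v$ and consider the closed stable sets
$$D:=\bigcap_yA_c(y),\qquad L_y:=\bigcap_{s\le y}A_c(s),\qquad R_y:=\bigcap_{s\ge y}A_c(s).$$
If $x\in A_c(y)$, then by quasiconvexity $f(x,\cdot)$ cannot take values less than $c$ on both sides of $y$. Thus
$$L_y\cup R_y=A_c(y),\qquad L_y\cap R_y=D,\qquad L_0=A_c(0),\qquad R_1=A_c(1).\tag{2.3}$$

*Step 1. The set $D$ is non-empty.* Otherwise, by (a) and (2.3), exactly one of $L_y$, $R_y$ is non-empty for each $y$. Given $y$, use (a) at a level in $(c,v)$ to choose $x$ with $f(x,y)>c$. Then $f(x,\cdot)>c$ on a relatively open interval $J\ni y$. If $x\in L_y$, then $x\in L_s$ for all $s\in J$, and likewise for $R$. So $\{y:L_y\ne\emptyset\}$ and $\{y:R_y\ne\emptyset\}$ form a partition of $[0,1]$ into open sets, containing $0$ and $1$ respectively. This is impossible.

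*Step 2. For $y<1$ put $R_y^+:=\bigcap_{s>y}A_c(s)$. Then $L_y\cup R_y^+$ is stable.* Let $x=t(x_1,\dots,x_n)$ with $t\in\Omega$ and all $x_j\in L_y\cup R_y^+$. Suppose that $x\notin L_y\cup R_y^+$. Then there are $p\le y<q$ and $c'<c$ with $f(x,p)<c'$ and $f(x,q)<c'$. By quasiconvexity, $f(x,\cdot)<c'$ on $[p,q]$.

On the other hand, every $x_j$ belongs to $A_{c'}(s)$ if $s>y$ is close enough to $y$. For $x_j\in R_y^+$ this is clear, and for $x_j\in L_y$ it follows from lower semicontinuity at $y$. Since $A_{c'}(s)$ is stable, $f(x,s)\ge c'$ for these $s$, a contradiction.

*Step 3. Let $\varphi:D\to\mathbf Z$ be continuous. For every $t\in\Omega$, every index $i$ and all $d,d'\in D^{n-1}$, the function $\psi:=\varphi\circ t_d-\varphi\circ t_{d'}$ is constant on $D$.* Fix $a,b\in D$. By 2.1 and (2.3), for each $y$ we can write $\psi=\alpha+\beta$ on $D$, with continuous $\alpha:L_y\to\mathbf Z$ and $\beta:R_y\to\mathbf Z$. Set
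$$\nu(y):=\alpha(b)-\alpha(a).$$
If $\psi=\alpha'+\beta'$ is another such decomposition, then $\alpha-\alpha'$ and $\beta'-\beta$ agree on $D$. Together they define a continuous integer valued function on the connected set $A_c(y)$, which must be constant. So $\nu(y)$ is well defined. Since $L_0$ and $R_1$ are connected,
$$\nu(0)=0,\qquad\nu(1)=\psi(b)-\psi(a).$$

It remains to show that $\nu$ is locally constant. Let $y<1$. We have $L_y\cap R_y^+=D$, and by Step 2 we may apply 2.1 to $L_y$ and $R_y^+$, with $K=A_c(y)$. This gives $\psi=\alpha+\beta$ with continuous $\alpha:L_y\to\mathbf Z$ and $\beta:R_y^+\to\mathbf Z$.

The function $\beta$ has finitely many non-empty fibres, and they are compact. So it extends to a continuous integer valued function on an open set $O\supset R_y^+$. As $s\downarrow y$, the compact sets $R_s$ decrease to $R_y^+$. Hence there is $\varepsilon>0$ such that $R_s\subset O$ and $L_s\subset L_y$ for $y\le s<y+\varepsilon$. The same pair $\alpha,\beta$ then computes $\nu(s)$ for all these $s$.

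By symmetry, $\nu$ is also constant on a left neighbourhood of each $y>0$. Thus $\nu(0)=\nu(1)$, that is, $\psi(a)=\psi(b)$.

*Step 4. The set $D$ is connected.* Suppose that $\varphi:D\to\{0,1\}$ is a continuous surjection. Let $t\in\Omega$ and put $\Phi:=\varphi\circ t$ on $D^n$. By Step 3, the change in $\Phi$ caused by changing one variable does not depend on the other variables. Hence
$$\Phi(x_1,\dots,x_n)=\varphi_1(x_1)+\dots+\varphi_n(x_n)$$
with integer valued functions $\varphi_j$. The oscillation of $\Phi$ equals 1, and it is the sum of the oscillations of the $\varphi_j$. So $\Phi$ depends on a single variable $x_i$, and
$$\varphi(t(x_1,\dots,x_n))=\Phi(x_i,\dots,x_i)=\varphi(x_i).$$
Since $t\in\Omega$ was arbitrary, $\Omega$ is dictatorial, contrary to the assumption.

## 3. Sion's theorem for non-dictatorial operations

We abbreviate $\inf_{y\in Y}\sup_{x\in X}f(x,y)$ and $\sup_{x\in X}\inf_{y\in Y}f(x,y)$ to $\inf\sup f$ and $\sup\inf f$.

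**3.1. THEOREM.** *Let $\Omega$ be a non-dictatorial family of averaging operations on the compact Hausdorff space $X$, and let $Y$ be a non-empty convex subset of a topological vector space. Assume that $f:X\times Y\to\mathbf R$ satisfies*

(i) *$f(\cdot,y)$ is upper semicontinuous and $\Omega$-quasiconcave for every $y$;*

(ii) *$f(x,\cdot)$ is lower semicontinuous for every $x$, and*
$$f\Bigl(x,\frac{y_1+y_2}2\Bigr)\le\max\{f(x,y_1),f(x,y_2)\}\qquad(y_1,y_2\in Y).$$

*Then $\inf\sup f=\sup\inf f$. If this value is finite, the maximizers of $\inf_yf(\cdot,y)$ form a non-empty compact connected set.*

PROOF. We may assume that $v:=\inf\sup f>-\infty$. Then $v$ is finite, by compactness and upper semicontinuity. Closed midpoint convex subsets of $Y$ are convex, so $f$ has properties (a) and (b) of 2.2, with $Y$ in place of $[0,1]$.

We claim that 2.2 remains true if $[0,1]$ is replaced by any non-empty compact convex set $P\subset\mathbf R^N$. This is trivial for $N=0$. Let $N\ge1$ and let $g:X\times P\to\mathbf R$ satisfy (a) and (b). With $\pi:\mathbf R^N\to\mathbf R^{N-1}$ a coordinate projection, define
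$$g'(x,q):=\min\{g(x,p):p\in P,\ \pi(p)=q\}\qquad(q\in\pi(P)).$$
Each lower level set of $g'(x,\cdot)$ is the projection of the corresponding compact convex lower level set of $g(x,\cdot)$. So $g'$ satisfies (b). Each upper level set of $g'(\cdot,q)$ is the intersection of upper level sets of $g$ along the segment $P\cap\pi^{-1}(q)$. So $g'$ satisfies (a), by 2.2. Since
$$\bigcap_{p\in P}\{g(\cdot,p)\ge c\}=\bigcap_{q\in\pi(P)}\{g'(\cdot,q)\ge c\},$$
the claim follows by induction on $N$.

Given $F=\{y_1,\dots,y_N\}\subset Y$, apply the claim to the standard simplex and to $g(x,p):=f(x,\sum p_jy_j)$. It shows that the compact sets
$$\bigcap_{y\in\operatorname{co}(F)}A_c(y)\qquad(\emptyset\ne F\subset Y\text{ finite},\ c<v)$$
are non-empty and connected. They form a downward directed family, so their intersection is non-empty and connected as well. This intersection is $\{x:\inf_yf(x,y)\ge v\}$. Since always $\sup\inf f\le v$, the proof is complete.

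**3.2. COROLLARY.** *Let $m:X\times X\to X$ be continuous, with $m(x,x)=x$ and $m(x_1,x_2)=m(x_2,x_1)$. Let $Y$ be as in 3.1, and let $f:X\times Y\to\mathbf R$ satisfy 3.1(ii). If all the sets $A_c(y)$ are closed and connected, and*
$$f(m(x_1,x_2),y)\ge\min\{f(x_1,y),f(x_2,y)\}\qquad(x_1,x_2\in X,\ y\in Y),$$
*then $\inf\sup f=\sup\inf f$.*

PROOF. By 1.2 the family $\{m\}$ is non-dictatorial, so 3.1 applies.

Sion's theorem is the case where $X$ is convex and $m$ is the arithmetic mean. Connectedness cannot be omitted, as is shown by $X=\{0,1\}$, $m=\min$, $Y=[0,1]$ and $f(x,y)=|x-y|$.

**3.3. COROLLARY.** *For an arbitrary system $\Sigma$ of identities the following statements are equivalent:*

(i) *$\inf\sup f=\sup\inf f$ whenever $\Omega$ is a family of averaging operations satisfying $\Sigma$ on a compact Hausdorff space $X$, and $Y$, $f$ are as in 3.1;*

(ii) *$\Sigma$ is non-trivial.*

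PROOF. By 1.2 and 3.1, (ii) implies (i).

If $\Sigma$ is trivial, satisfy it by projections on $X=\mathbf R/\mathbf Z$. Then all sets are stable, and we can use the well-known example of the circle and the disc. Let $Y$ be the closed unit disc, write $y=re^{2\pi i\theta}$, and put
$$g(x,y):=1+r\cos2\pi(x-\theta).\tag{3.4}$$
This function is continuous and affine in $y$, and its upper level sets in $x$ are connected. But $\inf\sup g=1$ and $\sup\inf g=0$.

## 4. Two functions and several players

**4.1. DEFINITION.** An identity is *linear* if it has the form
$$t(x_{\sigma(1)},\dots,x_{\sigma(n)})=t'(x_{\tau(1)},\dots,x_{\tau(n')})$$
with operation symbols $t,t'$. A unary averaging operation is the identity map, so one side may be a single variable.

Throughout this section, $\Sigma$ is a finite system of linear identities in finitely many operation symbols. A *$\Sigma$-space* is a non-empty finite dimensional compact metrizable space with a family $\Omega$ of averaging operations satisfying $\Sigma$. Quasiconcavity and quasiconvexity on a $\Sigma$-space refer to its own operations, in the sense of 1.1.

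A *solution of $\Sigma$* in a commutative ring assigns to each symbol $t$ coefficients $\lambda^t_1,\dots,\lambda^t_n$ with sum 1, in such a way that the affine combinations $\sum_i\lambda_i^tx_i$ satisfy $\Sigma$. Explicitly, for each identity and each variable $x_j$,
$$\sum_{\sigma(i)=j}\lambda_i^t=\sum_{\tau(i)=j}\lambda_i^{t'}.$$

Symmetry and the majority laws have no integer solution, while Mal'cev's laws have the solution $(1,-1,1)$. Every trivial system has an integer solution.

**4.2. PROPOSITION.** *If $\Sigma$ has no integer solution, then there is a prime $p$ such that every connected $\Sigma$-space is acyclic for Čech cohomology with coefficients in $\mathbf F_p$.*

PROOF. By the Smith normal form, a finite system of linear equations over $\mathbf Z$ is solvable if it is solvable in the $p$-adic integers $\mathbf Z_p$ for every $p$. So we can choose $p$ such that $\Sigma$ has no solution in $\mathbf Z_p$.

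Let $X$ be a connected $\Sigma$-space and fix $e\in X$. Put $H:=\check H^*(X;\mathbf F_p)$, let $I$ be its ideal of elements of positive degree, and let $Q:=I/I^2$. Suppose that $I\ne0$. Then $Q\ne0$.

Let $s$ be an $n$-ary *term*, that is, a composition of the given operations and of projections. For $S\subset\{1,\dots,n\}$, let $s_S(x)$ be the value of $s$ with $x$ in the places from $S$ and $e$ elsewhere. Write $s_i:=s_{\{i\}}$. By the Künneth formula the cohomology of $X^n$ is $H^{\otimes n}$. If $J$ denotes its ideal of elements of positive degree, then
$$s^*u\equiv\sum_i\operatorname{pr}_i^*s_i^*u\pmod{J^2}\qquad(u\in I).\tag{4.3}$$
Consequently $s_S^*=\sum_{i\in S}s_i^*$ on $Q$. In particular $\sum_is_i^*$ is the identity of $Q$.

*Step 1. For every $N$ there is a term $s$ such that, for each non-zero $q\in Q$, at least $N$ of the elements $s_i^*q$ are non-zero.* Let $q\ne0$. Suppose that each given operation $t$ has only one index $i(t)$ with $t_{i(t)}^*q\ne0$. An identity of $\Sigma$ gives $t_S=t'_{S'}$, where $S$ and $S'$ are the places of one variable on the two sides. Applying both maps to $q$, we see that $i(t)\in S$ if and only if $i(t')\in S'$. So the projections with indices $i(t)$ satisfy $\Sigma$, which is impossible. Thus for some given operation $t$, at least two of the $t_i^*q$ are non-zero.

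For terms $t,s$, let $t\star s$ be obtained by substituting copies of $s$, in disjoint sets of variables, into the places of $t$. Then $(t\star s)_{(i,j)}^*=s_j^*t_i^*$. Let $s$ be the $\star$-product of all the given operations. Each factor splits a non-zero element of $Q$ into parts whose sum is that element. If only one part is non-zero, it is the element itself. Hence at least two of the $s_i^*q$ are non-zero, for every $q\ne0$. For the $h$-th $\star$-power of $s$, at least $2^h$ are non-zero.

*Step 2. The algebra $H$ is finite.* Suppose that $\dim Q\ge N:=\dim X+1$, and take $s$ as in Step 1. For $j=1,\dots,N$ choose successively a homogeneous element $q_j\in Q$, a place $i_j$ different from the earlier ones, and a homogeneous linear functional $\xi_j$ on $Q$, such that
$$\xi_l(s_{i_l}^*q_j)=0\quad(l<j),\qquad\xi_j(s_{i_j}^*q_j)=1.$$
This is possible because the first conditions define a non-zero graded subspace of $Q$, and Step 1 then supplies a new place.

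Lift $q_j$ to a homogeneous $u_j\in I$, and regard $\xi_j$ as a functional on $H$ vanishing on $H^0+I^2$. Consider the functional on $H^{\otimes n}$ which is the tensor product of the $\xi_j$ in the places $i_j$ and of the augmentation in the other places. It vanishes on $J^{N+1}$. By (4.3), its value at $s^*(u_1\cdots u_N)$ is
$$\sum_\pi\pm\prod_j\xi_{\pi(j)}\bigl(s_{i_{\pi(j)}}^*q_j\bigr)=\pm1,$$
since only the identity permutation $\pi$ contributes. So $u_1\cdots u_N\ne0$, although its degree exceeds $\dim X$. This contradiction shows that $H$ is finitely generated. Its degrees are bounded, so it is finite.

*Step 3. The Euler characteristic $\chi(H)$ is different from 1.* On the finite dual space $Q^*$ define
$$t(\xi_1,\dots,\xi_n):=\sum_i\xi_i\circ t_i^*.$$
By (4.3), these operations are idempotent and satisfy $\Sigma$, and every term acts by the same formula.

The theorem of Barto and Kozik [1] states that a finite idempotent algebra satisfying a non-trivial system of identities has a term $c$, of arity at least 2, which is invariant under cyclic permutation of its variables. For this term all the $c_i^*$ agree on $Q$. Their sum is the identity, so they are invertible on $Q$. Hence they are automorphisms of the finite algebra $H$.

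Put $\mu(x,y):=c(x,y,e,\dots,e)$. Then
$$\bigl((c_1^*)^{-1}\otimes(c_2^*)^{-1}\bigr)\circ\mu^*:H\to H\otimes H$$
is a homomorphism of graded algebras having the augmentation as a two-sided counit. Borel's structure theorem [3], which does not require coassociativity, now shows that $H$ is a tensor product of algebras $\mathbf F_p[u]/(u^h)$, where $h\ge2$, and $h$ is even if $\deg u$ is odd. Each factor has Euler characteristic $0$ or $h$, and there is at least one factor. Thus $\chi(H)\ne1$.

*Step 4. The system $\Sigma$ has a solution in $\mathbf Z_p$.* Put $\hat H^k(X):=\varprojlim_j\check H^k(X;\mathbf Z/p^j)$. The groups in these inverse systems are finite, so the Bockstein sequences remain exact in the limit:
$$\cdots\to\hat H^k(X)\xrightarrow{\,p\,}\hat H^k(X)\to H^k\to\hat H^{k+1}(X)\to\cdots.$$
Hence the profinite $\mathbf Z_p$-modules $\hat H^k(X)$ are finitely generated, and the alternating sum of their ranks is $\chi(H)$. By Step 3 there is a least $k>0$ for which the rank is positive.

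These ranks are the dimensions of the limit term of the Bockstein spectral sequence, and so they obey the Künneth formula (cf. [4]). By the minimality of $k$,
$$\operatorname{rank}\hat H^k(X^n)=n\operatorname{rank}\hat H^k(X).$$
Therefore the split injection $\sum_i\operatorname{pr}_i^*:\hat H^k(X)^n\to\hat H^k(X^n)$ is an isomorphism modulo torsion. It follows that $t_S^*=\sum_{i\in S}t_i^*$ on the non-zero free module $\hat H^k(X)/\text{torsion}$.

Fix a basis of this module, and let $\lambda_i^t$ be the first diagonal entry of the matrix of $t_i^*$. Idempotence and the relations $t_S=t'_{S'}$ show that these numbers solve $\Sigma$ in $\mathbf Z_p$. This contradicts the choice of $p$. Hence $I=0$.

**4.4. THEOREM.** *For a finite system $\Sigma$ of linear identities the following statements are equivalent:*

(i) *$\Sigma$ has no integer solution.*

(ii) *If $X_1,\dots,X_k$ are $\Sigma$-spaces, and each $u_i:X_1\times\dots\times X_k\to\mathbf R$ is continuous and quasiconcave in the $i$-th variable, then the game with payoffs $u_1,\dots,u_k$ has a Nash equilibrium in pure strategies.*

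(iii) *If $X,Y$ are $\Sigma$-spaces and $f\le g$ are continuous real functions on $X\times Y$, with $f$ quasiconcave in $x$ and $g$ quasiconvex in $y$, then $\inf\sup f\le\sup\inf g$.*

*If* (i) *fails, then* (iii) *fails already with $X$ a circle, $Y$ a disc and $g$ affine in $y$.*

PROOF. (i)$\Rightarrow$(ii). Put $X:=\prod X_i$. For $x\in X$ and $\eta\ge0$ let
$$B_\eta(x):=\prod_i\Bigl\{z\in X_i:u_i(z,x_{-i})\ge\max_{z'\in X_i}u_i(z',x_{-i})-\eta\Bigr\}.$$
Each factor is a connected $\Sigma$-space. By 4.2, all the sets $B_\eta(x)$ are acyclic over one field $\mathbf F_p$. So is $X$, which equals $B_\eta(x)$ for large $\eta$.

Embed $X$ in a cube $P\subset\mathbf R^d$ and let $\varepsilon>0$. By uniform continuity there is $\delta>0$ such that
$$B_\eta(x)\subset B_{\eta+\varepsilon}(x')\qquad(\eta\ge0,\ x,x'\in X,\ |x-x'|\le\delta).\tag{4.5}$$
Triangulate $P$ with mesh at most $\delta$. Call a closed simplex $\sigma$ *inner* if every simplex containing $\sigma$, including $\sigma$ itself, meets $X$. For inner $\sigma$ choose $x_\sigma\in\sigma\cap X$ and put
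$$\Psi_\sigma:=B_{(d-\dim\sigma)\varepsilon}(x_\sigma).$$
For the other simplices put $\Psi_\sigma:=X$.

If $\tau$ is a proper face of $\sigma$, then $\Psi_\sigma\subset\Psi_\tau$. Indeed, either $\Psi_\tau=X$, or both simplices are inner and (4.5) applies. Define $\Psi(x):=\Psi_\sigma$ for $x$ in the relative interior of $\sigma$. Then $\Psi$ is upper semicontinuous on $P$.

By the Eilenberg–Montgomery theorem [7], an upper semicontinuous map of a cube into its non-empty compact subsets, all acyclic over a fixed field, has a fixed point. So there is $x\in\Psi(x)\subset X$. The simplex $\sigma$ containing $x$ in its relative interior is inner. Hence $x\in B_{(d+1)\varepsilon}(x)$ by (4.5). Any accumulation point of these points as $\varepsilon\to0$ is an equilibrium.

(ii)$\Rightarrow$(iii). Let $(x^*,y^*)$ be an equilibrium for the payoffs $f$ and $-g$. Then
$$\inf\sup f\le\max_xf(x,y^*)=f(x^*,y^*)\le g(x^*,y^*)=\min_yg(x^*,y)\le\sup\inf g.$$

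(iii)$\Rightarrow$(i). Suppose that $(\lambda_i^t)$ is an integer solution. Put $M:=\max_t\sum_i|\lambda_i^t|$ and $\varepsilon:=1/(5M)$. With a symbol $t$ and points $z_1,\dots,z_n$ of any space we associate the signed measure $\sum_i\lambda_i^t\delta_{z_i}$. The two sides of an identity of $\Sigma$ give the same measure. Therefore operations defined by applying one fixed rule to this measure satisfy $\Sigma$.

Let $Y$ be the closed unit disc. The measures on $Y$ which arise in this way form a compact metrizable set in the weak* topology. The convex hull of the support is non-empty and compact, and it depends lower semicontinuously on the measure. By Michael's theorem [13] it has a continuous selection. This selection makes $Y$ a $\Sigma$-space in which all convex sets are stable.

Let $X=\mathbf R/\mathbf Z$, and write $\langle z\rangle\in[0,1)$ for the fractional part of $z$. For a symbol $t$ with coefficients $\lambda_i$, put $\ell:=\sum_i\lambda_ix_i\in X$ and
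$$t(x_1,\dots,x_n):=\ell-\tfrac12+\operatorname{meas}\Bigl\{s\in(-\tfrac12,\tfrac12):\sum_i\lambda_i\langle s+\ell-x_i\rangle>s\Bigr\}.$$
This depends only on $\sum_i\lambda_i\delta_{x_i}$. The difference $\sum_i\lambda_i\langle s+\ell-x_i\rangle-s$ is an integer. At a given point of $X^n$ it is locally constant in $(x_1,\dots,x_n)$ for all but finitely many $s$. So $t$ is continuous, by dominated convergence.

Assume that the $x_i$ have real representatives $\tilde x_i$ in an interval of length at most $2\varepsilon$. Put $\tilde\ell:=\sum_i\lambda_i\tilde x_i$ and $d_i:=\tilde x_i-\tilde\ell$. Then $|d_i|\le2\varepsilon M<1/2$ and $\sum_i\lambda_id_i=0$. Hence, for $|s|<1/2$, the sum $\sum_i\lambda_i\langle s-d_i\rangle$ equals $s+1$ if $s<\min d_i$, and it equals $s$ if $s\ge\max d_i$. It follows that $t(x_1,\dots,x_n)$ has a representative in $[\min\tilde x_i,\max\tilde x_i]$. In particular $t$ is idempotent. So $X$ is a $\Sigma$-space in which all arcs of length at most $2\varepsilon$ are stable.

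Let $\|\cdot\|$ be the distance from $0$ in $X$. Take $g$ from (3.4), and for $y=re^{2\pi i\theta}$ put
$$f(x,y):=1-r\min\{1,\|x-\theta\|/\varepsilon\}.$$
Both functions are continuous, and $g$ is affine in $y$. An upper level set of $f(\cdot,y)$ is empty, or the whole circle, or an arc (possibly a point) of length at most $2\varepsilon$. So $f$ is quasiconcave in $x$ and $g$ is quasiconvex in $y$.

If $\|x-\theta\|\ge\varepsilon$, then $f=1-r\le g$. Otherwise $f\le1\le g$, because $\varepsilon<1/4$. Thus $f\le g$, whereas $\inf\sup f=1$ and $\sup\inf g=0$.

**4.6. REMARK.** The two criteria are different. Mal'cev's laws suffice for Sion's theorem by 3.1, but by 4.4 they do not suffice for its two-function form, even when $Y$ is convex.

Taking $f=g$ in 4.4(iii) gives a minimax theorem with no linear structure on either side, for continuous functions, finite dimensional spaces and systems without integer solution. We do not know whether this one-function statement holds for every non-trivial system, nor whether finite dimension can be omitted from 4.4.
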